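# Symbolic Encoder–Controller Design for Networked Control Systems: A Sharp Decidability Threshold under Unacknowledged Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic methods for Networked Control Systems (NCS) return provably correct controllers, but their failure proves nothing. We study when a *complete* method exists: an algorithm that either returns a finite-state encoder and controller or establishes that no design exists, up to given margins on accuracy and disturbances. We consider a sampled Lipschitz plant with bounded additive disturbances, a full-state sensor sending one packet of fixed size per period, and a link with bounded delays and dropouts. Specifications are non-deterministic transition systems. If dropouts follow a finite automaton and are acknowledged in bounded time, a complete method exists. With at most $N$ successive dropouts and no acknowledgements, treating dropouts as delays gives a method that is complete up to $N$ extra periods of delay. Our main result is that no algorithm is complete up to $N-1$ periods. This holds for every packet size and delay bound, with small fixed margins, for every stable rational linear plant with unit box constraints whose input acts on at least two state coordinates. For these plants, completeness without extra delay is impossible even if at most one unacknowledged packet is ever lost, and some robustly enforceable specifications admit no finite-state controller.

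## 1 Introduction

In a Networked Control System (NCS) the feedback loop is closed through a digital network. The network quantizes the data, limits how much can be sent, delays it and sometimes loses it [2]. Most of the theory concerns stability. Borri, Pola and Di Benedetto [1] showed how richer specifications, given as non-deterministic transition systems, can be enforced on a nonlinear plant despite these non-idealities. They replace the NCS by a symbolic model, solve a game on it, and refine the solution to a finite-state controller. Related constructions and tools appear in [3,4].

When such a method fails, the designer does not learn whether the specification is out of reach or the method is too conservative. Two choices in [1] can cause conservatism. The encoder is fixed in advance, and dropouts are counted as additional delay, which is known as the *emulation approach*. Without a network the matter is settled: Liu [5] proved that symbolic design is complete up to an arbitrarily small disturbance margin. We ask whether the same holds for NCS when the encoder is designed together with the controller.

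Acknowledgements are known to affect the structure of optimal solutions in LQG control over lossy networks [6], as does channel feedback in real-time coding [7,8]. Decidability has been studied in distributed synthesis. It fails for general architectures and holds for chains of processes with reliable links [9,10,11]. For two processes that exchange their complete histories over unreliable links, the decidable cases were determined by Bérard et al. [12] and, for $\omega$-regular message adversaries, by Bollig et al. [13]. These results do not cover a single feedback loop with packets of fixed size. In such a loop the sensor sees the whole state, only the controller acts, and the specification mentions neither packets nor losses.

The main contributions are:

– *Complete design procedures.* For Lipschitz plants with bounded additive disturbances, symbolic design is complete up to arbitrary margins if dropouts follow a finite automaton and are acknowledged in bounded time (Theorem 1). With at most $N$ successive unacknowledged dropouts, emulation is complete up to $N$ periods: it finds a design whenever one exists for a network that is $N$ periods slower (Theorem 2). These two results combine known tools.

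– *Optimality of emulation.* With the packet size fixed and one packet sent per period, no algorithm is complete up to $N-1$ periods (Theorem 3). The network and small positive margins can be fixed. So can the plant, which may be any stable rational linear system with unit box constraints whose input acts on at least two coordinates. Only the specification varies.

– *Rare dropouts and finite memory.* For the same plants and without acknowledgements, completeness with no extra delay is impossible under every nontrivial window constraint on dropouts, and even if at most one packet is ever lost. In all these cases some specification can be enforced robustly, but not by a finite-state controller (Theorem 4 and Section 7).

The negative results use several earlier ideas. Saturating a link through the specification comes from distributed synthesis [9,11]. Representing a bit by the choice of a code appears in Li's work on network coding [14]. Chains of indistinguishable histories are classical in distributed computing [15]. The new step is to show that the dropouts of one link force the encoder to solve a connectivity problem on an infinite graph, and that $N-1$ periods of extra time do not release it from this task.

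Section 2 fixes notation and Section 3 states the problem. Section 4 gives the design procedures. Section 5 studies a coding game, which Section 6 embeds in a linear plant. Section 7 applies the results to standard dropout models and Section 8 concludes. The Appendix contains a lemma on Turing machines.

## 2 Notation and preliminary definitions

*Notation.* We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, $[a;b]$ for the integers between $a$ and $b$, and $x_{a:b}$ for $(x_a,\dots,x_b)$. The last two are empty if $b<a$. The infinity norm and its induced matrix norm are denoted by $\|\cdot\|$. The vector $[x]_\mu$ is obtained by rounding each entry of $x$ down to a multiple of $\mu$. Two sequences are *$\varepsilon$-close* if their terms differ by at most $\varepsilon$ at all times. The set of finite words over $\Gamma$ is $\Gamma^*$.

*Preliminary definitions.* "Finite-state" always refers to a deterministic Mealy machine. Two disjoint sets of finite objects are *inseparable* if no algorithm that always halts accepts every member of the first and rejects every member of the second.

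A *loss pattern* is a set $\Theta\subseteq\mathbb N_0$. Its *bursts* are its maximal subsets of consecutive integers. A *dropout model* is a nonempty set $\mathcal D$ of loss patterns. It is *regular* if the indicator sequences of its patterns are the labels of the infinite paths from a given vertex of a finite edge-labelled graph without dead ends. The model of all patterns whose bursts have length at most $N$ is denoted by $\mathcal D_N$. This is the dropout assumption of [1].

## 3 Networked Control Systems and Control Problem

The loop consists of the following sub-systems.

**Plant.** The sampled plant $P$ is
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_0\in\mathbf X_0,\quad u_t\in\mathbf U,\quad \|w_t\|\le\rho .$$

(A.1) The sets $\mathbf X_0\subset\mathbb R^n$ and $\mathbf U\subset\mathbb R^{n_u}$ are compact boxes with rational corners. The map $f$ has a known Lipschitz constant $\lambda$ and can be evaluated to any precision at rational points.

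**Sensor and encoder.** Packets carry $b\ge1$ bits. We set $q=2^b$ and identify the packet alphabet with $\mathbf M=\mathbb Z/q\mathbb Z$. Let $\Theta$ be the set of sending times of the packets that are lost.

(A.2) At each time $t$ the encoder sends exactly one packet,
$$m_t=\mathsf E_t\big(x_{0:t},\ \Theta\cap[0;t-K]\big)\in\mathbf M .$$
Here $K\in\mathbb N\cup\{\infty\}$ is the acknowledgement delay, and $K=\infty$ means that there are no acknowledgements.

**Network.** We write $y_t=m_t$ if $t\notin\Theta$, and $y_t=\bot$ otherwise.

(A.3) The loss pattern belongs to a dropout model $\mathcal D$. Packets that are not lost arrive, with their time stamps, after an arbitrary delay of at most $d\in\mathbb N_0$ periods.

The network is the tuple $\mathcal N=(b,d,\mathcal D,K)$, and we set $\mathcal N^{+g}=(b,d+g,\mathcal D,K)$.

**Controller.** The network may delay every packet by $d$, and a buffer can hold the packets that arrive earlier. Hence the following form entails no loss of generality.

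(A.4) The input is $u_t=\mathsf C_t(y_{0:t-d})\in\mathbf U$.

A *design* is a pair $(\mathsf E,\mathsf C)$ of arbitrary sequences of such maps. It is *symbolic* if both are finite-state. In that case the controller reads $y_{t-d}$ at time $t$. The encoder reads the acknowledgement, if any, and $[x_t]_\mu$ for some rational $\mu>0$, with all values outside a finite set merged into one symbol.

This loop differs from that of [1]. The plant is disturbed, the initial set is prescribed, the encoder is designed, and there is one lossy link, used in every period.

**Specification.** As in [1], a specification $Q=(X_Q,X_Q^0,T_Q)$ is a finite non-deterministic transition system whose states are points of $\mathbb R^n$, here rational. Its runs are the infinite paths starting in $X_Q^0$. Distinct states may be arbitrarily close, so $Q$ can have memory. A design *enforces $(Q,\varepsilon,\rho)$ over $\mathcal N$* if every closed-loop trajectory, for all $x_0\in\mathbf X_0$, all $\Theta\in\mathcal D$ and all disturbances bounded by $\rho$, is $\varepsilon$-close to a run of $Q$.

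**Problem 1** (with slack $g\in\mathbb N_0$). Given $P$, $\mathcal N$, $Q$ and rational numbers $0<\varepsilon<\varepsilon'$ and $\rho>\rho'\ge0$, return one of the following:

1. a symbolic design that enforces $(Q,\varepsilon',\rho')$ over $\mathcal N$;
2. the statement, which must be true, that no design enforces $(Q,\varepsilon,\rho)$ over $\mathcal N^{+g}$.

An algorithm that always halts with such an answer is *complete up to $g$ periods*, or *complete* if $g=0$.

## 4 Complete Symbolic Control Design

The first result combines a two-sided symbolic model, as in [5], with the common-information method of [7,16]. We also use the following fact [17]. Consider a finite safety game in which the player sees only an observation of the state. The subset construction decides whether the player can win and, if so, yields a finite-state winning strategy.

**Theorem 1.** *There is a complete algorithm for Problem 1 on the class of plants satisfying (A.1) and networks with $\mathcal D$ regular and $K<\infty$.*

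**Proof.** *Step 1: a symbolic model.* Choose a rational $\mu>0$ such that the corner coordinates of $\mathbf X_0$ and $\mathbf U$ are multiples of $\mu$, and
$$\mu\le\varepsilon'-\varepsilon,\qquad (2\lambda+3)\mu\le\rho-\rho' .$$
Let $\hat f$ be a computable rational approximation of $f$ on grid points, with error at most $\mu$. Define a system $S$ with states $\mu\mathbb Z^n$, initial states $[\mathbf X_0]_\mu\subseteq\mathbf X_0$, inputs $[\mathbf U]_\mu\subseteq\mathbf U$, and transitions
$$\xi\xrightarrow{\hat u}\xi'\iff\|\xi'-\hat f(\xi,\hat u)\|\le\rho'+(\lambda+2)\mu .$$
Every state has a successor under every input. The triangle inequality gives two properties:

(i) if $\|x'-f(x,\hat u)\|\le\rho'$, then $[x]_\mu\xrightarrow{\hat u}[x']_\mu$;

(ii) if $\xi\xrightarrow{[u]_\mu}\xi'$, then $\|\xi'-f(\xi,u)\|\le\rho$.

Along a run of $S$, let $F_t$ be the set of last states of the paths of $Q$ that start in $X_Q^0$ and are $\varepsilon$-close to $\xi_{0:t}$. By König's lemma, the run is $\varepsilon$-close to a run of $Q$ if and only if no $F_t$ is empty. Put $z_t=(\xi_t,F_t)$ and merge all states with $F_t=\varnothing$ into one absorbing bad state. This gives a computable finite system. Call a design for it *safe* if it avoids the bad state over $\mathcal N$.

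By (ii), a design enforcing $(Q,\varepsilon,\rho)$ becomes safe once its inputs are rounded. By (i), a finite-state safe design, fed with $[x_t]_\mu$, enforces $(Q,\varepsilon',\rho')$. It remains to decide whether a safe design exists and, if so, to build a finite-state one.

*Step 2: the memory of the encoder.* Let $H=\max\{K,d\}$. At time $t$ both devices know $p_t=y_{0:t-H}$. Set
$$\omega_t=(z_{t-H+1:t},\ m_{t-H+1:t-1},\ y_{t-H+1:t-K}),$$
with dummy entries at negative times. Fix the controller of a safe design. Consider any history $(z_{0:t},m_{0:t-1},y_{0:t-K})$ that is consistent with this controller and with some pattern in $\mathcal D$.

The set of patterns consistent with this history depends only on $(t,p_t,\omega_t)$. Indeed, the acknowledged losses can be read from $p_t$ and $\omega_t$. The transitions $z_i\to z_{i+1}$ with $i\le t-H$ used inputs determined by $p_t$, so they constrain the pattern no further. The later transitions involve only $p_t$, $\omega_t$ and the pattern.

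Hence the set of possible values of $(p_{t+1},\omega_{t+1})$ depends only on $(t,p_t,\omega_t)$ and $m_t$. The encoder thus plays a safety game of perfect information on these triples. It wins by always choosing a message that keeps it in the winning region. So we may assume that $m_t$ is a function of $(t,p_t,\omega_t)$.

*Step 3: a finite game.* Such a design amounts to a rule that selects, from $(t,p_t)$, two tables
$$\omega_t\mapsto m_t,\qquad y_{t-H+1:t-d}\mapsto u_t .$$
There are finitely many pairs of tables. Regard them as the actions of one player, who observes $y_{t-H}$ at time $t$. The state of the game consists of $z_{t-H+1:t}$, $m_{t-H+1:t-1}$, $y_{t-H:t-1}$ and the current vertex of the graph defining $\mathcal D$.

This is a finite safety game with partial observation. If the player loses, return answer 2. Otherwise the encoder and the controller each run a copy of a finite-state winning strategy and apply their own table, which gives answer 1. ∎

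Without acknowledgements, dropouts can be turned into delay by repeating each message.

**Theorem 2.** *There is an algorithm for Problem 1 that is complete up to $N$ periods on the class of plants satisfying (A.1) and networks $\mathcal N=(b,d,\mathcal D_N,\infty)$.*

**Proof.** Let $\Theta_*\in\mathcal D_N$ be the set of times that are not multiples of $N+1$. Apply Theorem 1 to $\mathcal N_*=(b,d+N,\{\Theta_*\},1)$. A design that works over $\mathcal N^{+N}$ also works over $\mathcal N_*$, so answer 2 carries over.

Suppose instead that a symbolic design over $\mathcal N_*$ is returned. Its acknowledgements can be generated by a counter. Over $\mathcal N$, send the message of time $i(N+1)$ at each time in $[i(N+1);i(N+1)+N]$. Some copy arrives by time $i(N+1)+N+d$, and we pass it to the controller at exactly that time. The plant trajectories are then those obtained over $\mathcal N_*$. ∎

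This procedure uses only one packet in $N+1$ for new data. The next two sections show that its guarantee on delay nevertheless cannot be improved.

## 5 A Coding Game over a Lossy Link

**Definition 1.** Let $N\ge1$ and $0\le N'\le N$. A dropout model $\mathcal D$ has *type $(N,N')$* if:

(D1) in each of its patterns, the first burst has length at most $N$ and all later bursts have length at most $N'$;

(D2) for some $W\in\mathbb N$, it contains $[k+1;k+N]$ for all $k\ge0$, and $\{r\}\cup[k+1;k+N']$ whenever $0\le r\le k-W$.

The model $\mathcal D_N$ has type $(N,N)$. The model with at most one loss in total has type $(1,0)$. Throughout this section we fix $b$, a model of type $(N,N')$, and an integer $W>N^2$ for which (D2) holds.

**Definition 2.** A *word graph* $G=(\Gamma,E,V_0,V_1)$ consists of a finite alphabet $\Gamma$, a regular language $E\subseteq\Gamma^*(\Gamma\times\Gamma)\Gamma^*$, and disjoint regular languages $V_0,V_1\subseteq\Gamma^*$. Its vertices are the words in $\Gamma^*$. Each $s(\alpha,\beta)s'\in E$ is an undirected edge with ends $s\alpha s'$ and $s\beta s'$. The graph is *linked* if a path joins $V_0$ to $V_1$. A *separator* is a union of connected components that contains $V_0$ and does not meet $V_1$.

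The next lemma is a variant of the undecidability of reachability in automatic graphs [18]. It is proved in the Appendix.

**Lemma 1.** *(a) The word graphs with a regular separator and the linked word graphs are inseparable.*

*(b) There is a word graph $G_=$ that has a separator and the following property. For all binary words $p,p'$, the vertex $\iota\,p\,\#\,p'\dashv$ is not isolated, and it is connected to $V_0$ if $p=p'$ and to $V_1$ otherwise. Here $\iota$, $\#$ and $\dashv$ are fixed letters.*

We now represent the edges of a word graph $G$ by words over $\mathbf M$. Let $\bar s$ denote the word $s$ with each letter written three times. The edge $s(\alpha,\beta)s'$ has three *templates*, where $*$ is a wildcard:
$$\bar s\ {*}\alpha\alpha\ \bar s',\qquad \bar s\ \beta{*}\alpha\ \bar s',\qquad \bar s\ \beta\beta{*}\ \bar s'. \tag{1}$$

Assign distinct nonempty binary words of equal length to the letters of $\Gamma$. Repeating each digit $N+1$ times gives the *codeword* of a letter. A *block* is a word over $\mathbf M$ made of $W$ padding symbols, a *core* as long as a codeword, and $W$ further padding symbols. Let $R$ be the length of a block.

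A word *matches* a template if it has one block per template position and each core is the codeword of the corresponding letter. The core at the wildcard and all padding symbols are arbitrary. Thus matching depends only on the sequence of cores.

Let $L$ be the set of words that match a template of some edge. For $i=0,1$, let $L_i$ be the set of words that match a template of an edge with an end in $V_i$. These languages are regular, and automata for them can be computed from $G$.

**Lemma 2.** *Suppose two words of equal length agree outside a pattern in $\mathcal D_N$, and each matches a template of an edge. Then the two edges have a common end.*

**Proof.** Distinct codewords differ in $N+1$ consecutive positions. So the two templates agree wherever neither has its wildcard. They have two wildcards in total, so each triple of positions contains one where both show the same letter. Choose such a letter in each triple. By (1), the resulting word is an end of both edges. ∎

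The *checksum* $\chi(h)\in\mathbf M^W$ of a word $h\in\mathbf M^*$ has, as its $i$-th entry, the sum of the symbols of $h$ at positions congruent to $i$ modulo $W$.

**Definition 3** (the game of $G$). A source emits an arbitrary sequence $\sigma_0,\sigma_1,\dots$ over $\Sigma=\mathbf M\sqcup\mathbf M^2$. Elements of $\mathbf M$ are *plain symbols* and elements of $\mathbf M^2$ are *challenges*. In round $t$ a decoder gives an *answer*
$$(j,\ell,a,c)\in\mathcal O=[0;N]\times\{0,1\}\times\mathbf M\times\mathbf M^W ,$$
which *refers to* the index $k=t-j$. The answer is *correct* if $k<0$ or if the following three rules hold.

(R1) If $\sigma_k$ is plain, then $a=\sigma_k$.

(R2) If $\sigma_k=(a_0,a_1)$ and the prefix $h$ of $\sigma$ of length $R\lfloor k/R\rfloor$ belongs to $L$, then $a=a_\ell$ and $h\notin L_{1-\ell}$.

(R3) If $j>N'$ and $\sigma_{0:k-1}\in\mathbf M^*$, then $c=\chi(\sigma_{0:k-1})$.

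A *code with lookahead $g$* chooses $m_t\in\mathbf M$ as a function of $\sigma_{0:t}$, and the answer of round $t$ as a function of $y_{0:t+g}$. It *wins* if all its answers are correct, for all $\sigma$ and all $\Theta\in\mathcal D$.

A finite automaton reading $\sigma_{0:t}$ computes the set of correct answers in round $t$. The sets $\Sigma$ and $\mathcal O$ do not depend on $G$.

Rule (R1) uses up the capacity of the link. Rule (R2) leaves the encoder one binary choice, namely which half of a challenge to send, and the decoder must know this choice without being told. Rule (R3) matters only when $N'<N$.

**Proposition 1.** *If $G$ has a separator $Z$, then some code with lookahead $0$ wins. If $Z$ is regular, its encoder and decoder can be chosen finite-state.*

**Proof.** Let $L_Z$ be the set of words that match a template of an edge with ends in $Z$. Then $L_0\subseteq L_Z$, and $L_1\cap L_Z=\varnothing$ by Lemma 2.

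The encoder sends plain symbols unchanged. On a challenge $(a_0,a_1)$ it sends $a_0$ if the prefix $h$ in (R2) lies in $L_Z$, and $a_1$ otherwise.

In round $t$, let $k$ be the index of the last received packet, with $k=-1$ if there is none. The decoder sets $j=t-k$, which is at most $N$. If $k=-1$ the answer is correct. Otherwise the decoder sets $a=y_k$ and lets $c$ be the checksum of $y_{0:k-1}$, reading $\bot$ as $0$. It sets $\ell=0$ exactly when some word of $L_Z$ of length $R\lfloor k/R\rfloor$ agrees with the packets received at those positions.

Rule (R1) clearly holds. If $h\in L$, Lemma 2 shows that $\ell=0$ exactly when $h\in L_Z$, which gives (R2). If $j>N'$, the current burst is the first one by (D1). Then nothing was lost before $k$, which gives (R3).

If $Z$ is regular, so is $L_Z$. The encoder then runs an automaton for $L_Z$. The decoder runs its subset construction, treating $\bot$ as an arbitrary symbol. ∎

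For the converse, define a *labeling* as a map from the core sequences of words in $L$ to $\{0,1\}$ with two properties. It is constant on the core sequences that match any one template, and it equals $i$ on those of words in $L_i$. The *label of a non-isolated vertex $v$* is the label of the sequence of codewords of $\bar v$.

**Lemma 3.** *Under any labeling, a non-isolated vertex connected to $V_i$ has label $i$. In particular, a linked word graph has no labeling.*

**Proof.** The tripled ends of an edge fit its first and third templates. Consecutive templates in (1) have a common match, given by the triples $\beta\alpha\alpha$ and $\beta\beta\alpha$. So the two ends have the same label, and this label is $i$ if one of them lies in $V_i$. ∎

We will extract a labeling from every winning code. A *hyperplane* of $\mathbf M^k$ is a set obtained by fixing the value of one coordinate.

**Lemma 4.** *Let $\psi:\mathbf M^k\to\mathbf M$. Suppose each nonempty fibre $\psi^{-1}(m)$ lies in a hyperplane $\Pi_m$. Then $\psi$ is onto, all the $\Pi_m$ fix the same coordinate, and $\psi^{-1}(m)=\Pi_m$ for all $m$.*

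**Proof.** At most $q$ hyperplanes $\Pi_m$ cover $\mathbf M^k$. If every coordinate had a value that none of them prescribes, these values would form an uncovered point. So all $q$ values of one coordinate are prescribed, and this accounts for all the hyperplanes. They are therefore disjoint and equal to the fibres. ∎

We also use the following observation.

(∗) If the last packet that the decoder has seen has index $k$, then the answer of a winning code does not refer to an index greater than $k$.

Indeed, the source symbol at such an index could be replaced by any plain symbol without changing the answer, contradicting (R1).

**Proposition 2.** *Let $\mathcal D=\mathcal D_N$ and $N'=N$. If a code with lookahead $N-1$ wins, then a labeling exists.*

**Proof.** A *chain* is a sequence $-1=k_0<k_1<\dots<k_\nu$, with $\nu\ge1$, whose increments are $N$ or $N+1$. The *window* of $k_i$ is $[k_i-N+1;k_i]$. It lies to the right of $k_{i-1}$. Every integer greater than or equal to $N^2$ is a sum of terms $N$ and $N+1$.

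*Step 1: each packet of a chain reveals one coordinate.* Fix a chain and put $k=k_\nu$. Lose all packets in $[0;k+N]$ except $k_1,\dots,k_\nu$. This pattern belongs to $\mathcal D_N$. The answer of round $k+1$ is a function of $y_{0:k+N}$, hence of $m_{k_1},\dots,m_{k_\nu}$. By (∗) it refers to an index in the window of $k$.

Fix $\sigma_{0:k-N}$, which fixes $m_{k_1},\dots,m_{k_{\nu-1}}$. Let $\psi$ map the content of the window to $m_k$. We consider two cases:

- the window consists of plain symbols, so that $\psi$ is defined on $\mathbf M^N$;
- $\sigma_{0:k-N}\in L$ and the window consists of challenges, so that $\psi$ is defined on $\mathbf M^{2N}$.

By (R1) in the first case, and by (R2) and $R>N$ in the second, the answer specifies a hyperplane that contains the fibre of $m_k$. By Lemma 4, $\psi$ is onto and its fibres are exactly the hyperplanes specified by the $q$ answers. Hence, in each case:

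(†) $\psi$ is a bijective function of a single coordinate, and it is determined by the chain and by $m_{k_1},\dots,m_{k_{\nu-1}}$.

*Step 2: labels.* Let $h\in L$ have length $T$. Some chain ends at $T+N-1$. By (†), when $h$ is followed by $N$ challenges, the message $m_{T+N-1}$ depends on one half of one challenge. Let $\ell(h)\in\{0,1\}$ indicate which half. This is a property of the encoder, so it does not depend on the chain. By (R2), $\ell(h)=i$ for $h\in L_i$.

*Step 3: one symbol can be hidden.* Let $h,h'\in L$ have length $T$ and differ only at a position $r$ inside a core. The padding gives $r\ge W$ and $T-1-r\ge W$. So there is a chain that passes through $r-1$, then through $r+N$, and ends at $T+N-1$.

No window of this chain contains $r$, because the window of $r+N$ starts at $r+1$. All windows except the last lie in $[0;T-1]$. Applying (†) to the initial parts of the chain shows, by induction, that $h$ and $h'$ produce the same messages $m_{k_1},\dots,m_{k_{\nu-1}}$. Applying it to the whole chain gives $\ell(h)=\ell(h')$.

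Label a core sequence by $\ell(h)$, where $h$ has these cores and zero padding. Two core sequences that match the same template differ only in the wildcard core, which can be changed one symbol at a time. By Step 3 they have the same label. ∎

For a general model the patterns of these chains may be inadmissible. The next proof uses only the patterns in (D2).

**Proposition 3.** *Let $\mathcal D$ have type $(N,N')$. If a code with lookahead $0$ wins, then a labeling exists. Moreover, each core sequence $\gamma$ has a message word $m(\gamma)$ with the following properties. Its $i$-th block depends only on $i$ and $\gamma_i$. If $\gamma$ matches a template, its label is the entry $\ell$ of the last answer given on the received word $m(\gamma)\,0\,\bot^N$.*

**Proof.** *Step 1: the encoder is bijective.* Fix $h=\sigma_{0:k-1}\in\mathbf M^k$ and lose the packets in $[k+1;k+N]$. By (∗), the answer of round $k+N$ refers to $k$. By (R1), the map $\sigma_k\mapsto m_k$ is a bijection on plain symbols. Hence each message word $m$ is produced by exactly one plain source word $\phi(m)$, and $\phi$ respects prefixes.

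If $h\in L$, then (R2) and Lemma 4 show that, on challenges, $m_k$ is a bijective function of one half $\ell(h)$. Whatever the value of $m_k$, the answer of round $k+N$ has entry $\ell=\ell(h)$. In particular $\ell(h)=i$ for $h\in L_i$.

*Step 2: changing one message.* Let $m,m'\in\mathbf M^k$ differ only at position $r$, and put $h=\phi(m)$ and $h'=\phi(m')$. We prove by induction on $k$ that
$$h\text{ and }h'\text{ differ at }r\text{ and agree outside }[r;r+W-1]. \tag{2}$$
For $k\le r+W$ this follows from Step 1.

Assume (2) for some $k\ge r+W$. Extend $h$ and $h'$ by symbols $\sigma_k,\sigma'_k\in\Sigma$ that produce the same message. Lose the packets in $\{r\}\cup[k+1;k+N']$. In round $k+N'$ the decoder has seen the same word in both cases, so it gives the same answer $(j,\ell,a,c)$. By (∗), $j\ge N'$.

Suppose $j>N'$. The answer then refers to an index $k'$ with $r<k-N\le k'<k$. By (R3), the prefixes of $h$ and $h'$ of length $k'$ have equal checksums. This contradicts (2), since $r$ is the only position in its residue class modulo $W$ where they differ.

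So $j=N'$ and the answer refers to $k$. This has two consequences.

- If $\sigma_k$ and $\sigma'_k$ are plain, (R1) gives $\sigma_k=\sigma'_k$. This completes the induction.
- If $h,h'\in L$, let $\sigma_k$ and $\sigma'_k$ range over all challenges that produce the message $0$. They form hyperplanes fixing the halves $\ell(h)$ and $\ell(h')$, respectively. By (R2), both lie in $\{a_\ell=a\}$.

The second consequence gives
$$\ell(h)=\ell(h')\quad\text{if }h,h'\in L\text{ and }r\le k-W. \tag{3}$$

*Step 3: the labeling.* By (2), the symbol of $\phi(m)$ at position $k$ depends only on $k$ and on the messages at positions in $[k-W+1;k]$. Consider message words made of blocks with zero padding. For such a word $m$, the $i$-th core of $\phi(m)$ depends only on $i$ and on the $i$-th core of $m$. By Step 1 this dependence is bijective.

So each core sequence $\gamma$ has a unique message word $m(\gamma)$ with zero padding such that $\phi(m(\gamma))$ has cores $\gamma$. Its $i$-th block depends only on $i$ and $\gamma_i$. If $\gamma$ matches a template, label it by $\ell(\phi(m(\gamma)))$.

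Let $\gamma$ and $\gamma'$ match the same template. Then $m(\gamma)$ can be changed into $m(\gamma')$ one symbol at a time inside the wildcard core. All the corresponding source words match the template, and each changed position is followed by at least $W$ symbols. By (3) the labels agree. The last assertion of the proposition follows from Step 1. ∎

## 6 Limits of Symbolic Control Design without Acknowledgements

We now consider plants of the following form.

(A.5) We have $f(x,u)=Ax+Bu$, $\mathbf X_0=[-1,1]^n$ and $\mathbf U=[-1,1]^{n_u}$. The matrices $A$ and $B$ are rational, $A$ is Schur stable, and $B$ has at least two nonzero rows.

In the embedding, the disturbance generates the source symbols and the input carries the answers. The difficulty is that the encoder sees the exact state, so the controller might use the plant to send acknowledgements. We arrange that extreme disturbances expose every wrong answer, while suitable moderate disturbances erase all trace of a correct one.

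**Proposition 4.** *Let $P$ satisfy (A.5), and let $\mathcal N=(b,d,\mathcal D,\infty)$ with $\mathcal D$ of type $(N,N')$. There is a rational $\delta\in(0,1)$ with the following property. From any word graph $G$, any $g\in\mathbb N_0$ and any rational $\varepsilon\in(0,\delta)$, one can compute a specification $Q$ such that:*

*(a) A winning code with lookahead $0$ yields a design that enforces $(Q,\varepsilon,1+\delta)$ over $\mathcal N^{+g}$. The design is symbolic if the code is finite-state.*

*(b) A design that enforces $(Q,\delta,1-\delta)$ over $\mathcal N$ yields a winning code with lookahead $g$. Its decoder is finite-state if the controller is.*

**Proof.** *Constants.* Number the source symbols $1,\dots,I$ and the answers $1,\dots,J$. Note that $I=q+q^2\ge6$. Choose a rational $u^*\in\mathbf U$ such that $e=Bu^*$ satisfies $\|e\|\le1/4$ and has two nonzero entries, say $e_1$ and $e_2$. For an answer $o$, put
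$$u^o=\frac oJ\,u^*\in\mathbf U,\qquad e^o=Bu^o .$$
Choose a rational $\eta>0$ with
$$6\eta<\frac{\min\{|e_1|,|e_2|\}}{J},\qquad \eta<\frac1{4I}, \tag{4}$$
and set $\delta=\eta/(2+2\|A\|)$. These constants do not depend on $G$, $g$ or $\varepsilon$. With $\mu=\varepsilon/2$ we have
$$(1+\|A\|)(\delta+\mu)\le\eta. \tag{5}$$

*The specification.* Since $A$ is stable, we can compute a finite set $\Xi\subset\mu\mathbb Z^n$ containing $[x]_\mu$ for every state $x$ reachable with disturbances bounded by $2$. For any sequence $\xi$ in $\mathbb R^n$, define its innovations by
$$\Delta_0(\xi)=\xi_0,\qquad \Delta_t(\xi)=\xi_t-A\xi_{t-1}\quad(t\ge1).$$
Let $\hat\sigma_t(\xi)$ be the source symbol $i$ for which $i/(2I)$ is nearest to the first entry of $\Delta_t(\xi)$, with ties resolved downwards.

Call a sequence $\xi$ in $\Xi$ *good* if for each $t\ge0$ there is an answer $o$, correct in round $t-d-g$ for the source sequence $\hat\sigma(\xi)$, such that
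$$\|\Delta_{t+1}(\xi)-e^o\|\le1+\eta. \tag{6}$$
In negative rounds every answer counts as correct.

The good sequences are those on which a computable deterministic finite automaton never rejects. We may assume that this automaton stores the last letter it has read. Represent each non-rejecting state reached by a nonempty word by its own rational point within $\mu$ of that letter. Let $Q$ have these points as states, with the transitions of the automaton. Its initial states are those reached after one letter. Then every good sequence is $\mu$-close to a run of $Q$, and every run of $Q$ is $\mu$-close to a good sequence.

*Proof of (a).* The encoder computes $\xi_t=[x_t]_\mu$ and applies the code to $\hat\sigma(\xi)$. At time $t$ the controller knows $y_{0:t-d-g}$. It applies $u^o$, where $o$ is the answer of round $t-d-g$, or any fixed answer if that round is negative.

This answer is correct, because the code wins for every source sequence and every admissible pattern. Moreover $\Delta_{t+1}(x)=e^o+w_t$, so (5) gives
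$$\|\Delta_{t+1}(\xi)-e^o\|\le1+\delta+(1+\|A\|)\mu\le1+\eta .$$
Thus $\xi$ is good, and $x$ is $2\mu$-close to a run of $Q$.

*Proof of (b).* Let $(\mathsf E,\mathsf C)$ be the given design. For a source sequence $\sigma$, let $x^\sigma$ be the sequence with innovations
$$\Delta_t(x^\sigma)=\big(\sigma_t/(2I),0,\dots,0\big).$$
Define a code as follows. Its messages are $m_t=\mathsf E_t(x^\sigma_{0:t})$. Put $u_t=\mathsf C_t(y_{0:t-d})$, and let the answer of round $t$ be the least $o$ that minimizes $\|Bu_{t+d+g}-e^o\|$. This code has lookahead $g$, and its decoder is finite-state if $\mathsf C$ is.

Fix $\sigma$ and $\Theta\in\mathcal D$. We show by induction on $t$ that $x^\sigma_{0:t}$ is the beginning of a closed-loop trajectory under $\Theta$ with disturbances bounded by $1-\delta$. The induction step will also show that the answer of round $t-d-g$ is correct. The case $t=0$ holds because $x_0^\sigma\in\mathbf X_0$.

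Assume the claim at time $t$, so that the input applied at that time is $u_t$. Choose $s\in\{-1,1\}^n$ with $s_1e_1>0>s_2e_2$. Continue the trajectory in two ways, with $w_t=\pm(1-\delta)s$ and zero disturbance afterwards.

Each continuation is $(\delta+\mu)$-close to a good sequence. By (5), its innovations differ from those of that good sequence by at most $\eta$. By (4), both good sequences therefore have source symbols $\sigma_0,\dots,\sigma_t$ up to time $t$. Hence (6) gives answers $o_+$ and $o_-$, both correct for $\sigma$ in round $t-d-g$, with
$$\|Bu_t\pm(1-\delta)s-e^{o_\pm}\|\le1+2\eta .$$
Since $\delta\le\eta$, every coordinate $i$ satisfies
$$s_i(Bu_t-e^{o_+})_i\le3\eta,\qquad s_i(Bu_t-e^{o_-})_i\ge-3\eta. \tag{7}$$
Subtracting gives $(o_--o_+)s_ie_i/J\le6\eta$. Taking $i=1$ and $i=2$ and using (4), we obtain $o_+=o_-$. Call this answer $o$. Then (7) reads $\|Bu_t-e^o\|\le3\eta$.

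Distinct points $e^o$ are more than $6\eta$ apart. So the code gives the correct answer $o$ in round $t-d-g$, whenever that round is nonnegative. Finally, the disturbance $w_t=\Delta_{t+1}(x^\sigma)-Bu_t$ leads to $x^\sigma_{t+1}$, and
$$\|w_t\|\le\tfrac12+\tfrac14+3\eta\le1-\delta .$$
This completes the induction. ∎

We can now prove the main result.

**Theorem 3.** *Fix a plant satisfying (A.5) and a network $\mathcal N=(b,d,\mathcal D_N,\infty)$ with $b\ge1$, $d\ge0$ and $N\ge1$. Let $\delta$ be given by Proposition 4, and fix rational margins*
$$0<\varepsilon<\varepsilon'=\delta,\qquad \rho=1+\delta,\qquad \rho'=1-\delta. \tag{8}$$
*Then Problem 1, with $Q$ as its only input, has an algorithm that is complete up to $g$ periods if and only if $g\ge N$.*

**Proof.** For $g\ge N$ use Theorem 2. Its answer 2 remains true when the delay bound increases.

Let $g\le N-1$ and suppose that such an algorithm exists. Given a word graph $G$, run it on the specification of Proposition 4.

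If $G$ has a regular separator, Propositions 1 and 4(a) give a symbolic design that enforces $(Q,\varepsilon,\rho)$ over $\mathcal N^{+g}$. Answer 2 is then false, so the algorithm returns answer 1.

If $G$ is linked, then by Lemma 3 and Proposition 2 no code with lookahead $N-1$ wins. Hence no code with lookahead $g$ wins. By Proposition 4(b), no design enforces $(Q,\varepsilon',\rho')$ over $\mathcal N$. So the algorithm returns answer 2.

This contradicts Lemma 1(a). ∎

The ratio $\varepsilon'/\varepsilon$ in (8) can be as large as we wish. The proof also shows that the problem remains unsolvable if answer 2 is only required to exclude symbolic designs.

**Theorem 4.** *Fix a plant satisfying (A.5), a network $\mathcal N=(b,d,\mathcal D,\infty)$ with $\mathcal D$ of some type $(N,N')$, and margins as in (8).*

*(a) Problem 1, with $Q$ as its only input, has no complete algorithm.*

*(b) There is a specification $Q$ such that some design enforces $(Q,\varepsilon,\rho)$ over $\mathcal N$, but no design with a finite-state controller enforces $(Q,\varepsilon',\rho')$ over $\mathcal N$, whatever its encoder.*

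**Proof.** For (a), repeat the negative part of the proof of Theorem 3 with $g=0$, using Proposition 3 in place of Proposition 2.

For (b), let $Q$ be the specification obtained from the graph $G_=$ of Lemma 1(b), with $g=0$. Propositions 1 and 4(a) give a design that enforces $(Q,\varepsilon,\rho)$.

Suppose a design with a finite-state controller enforces $(Q,\varepsilon',\rho')$. By Proposition 4(b), some winning code has a finite-state decoder. Choose $k$ such that $2^k$ exceeds its number of states.

By Proposition 3, the decoder reads off the label of a non-isolated vertex from a message word made of pieces that each depend on one letter of the vertex and its position. There are distinct $p,\tilde p\in\{0,1\}^k$ such that the pieces for $\iota p$ and for $\iota\tilde p$ lead to the same decoder state. The vertices $\iota\,p\,\#\,p\dashv$ and $\iota\,\tilde p\,\#\,p\dashv$ then have the same label. By Lemmas 1(b) and 3 their labels are $0$ and $1$, a contradiction. ∎

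## 7 Application to Standard Dropout Models

Consider the planar plant $\dot x=-x+2u+2v$, with disturbance $\|v\|\le\rho$. Sampling with a zero-order hold and period $\ln2$ gives
$$x_{t+1}=\tfrac12x_t+u_t+w_t,\qquad \|w_t\|\le\rho. \tag{9}$$
With $\mathbf X_0=\mathbf U=[-1,1]^2$, this plant satisfies (A.5).

*Finitely many losses.* The model with at most $N\ge1$ losses in total has type $(N,N-1)$. Theorem 4 therefore applies to (9) over a link that has no delay and loses at most one packet in its entire lifetime.

*Window constraints.* Let $\mathcal F$ be a finite family of nonempty finite sets of integers. The *window model* $\mathcal D_{\mathcal F}$ consists of the patterns that contain no translate of a member of $\mathcal F$. Examples are $\mathcal D_N$ and the constraint of at most $N$ losses in any $k$ consecutive periods. A window model is *trivial* if it allows no loss or allows every pattern.

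**Corollary 1.** *Fix a network $\mathcal N=(b,d,\mathcal D_{\mathcal F},K)$. Problem 1 has a complete algorithm, for all plants satisfying (A.1), all specifications and all margins, if and only if $K<\infty$ or $\mathcal D_{\mathcal F}$ is trivial.*

**Proof.** Window models are regular, so Theorem 1 covers $K<\infty$. It also covers the model with no loss, where acknowledgements carry no information.

If every pattern is allowed, apply Theorem 1 with $K=1$ to the model $\{\mathbb N_0\}$, in which all packets are lost. Answer 2 carries over. A returned controller works under every pattern if it is always fed $\bot$.

In the remaining case, $K=\infty$, the family $\mathcal F$ is nonempty, and all its members have at least two elements. The largest admissible burst length $N$ is then finite and positive. Condition (D2) holds with $N'=N$ once $W$ exceeds the diameter of every member of $\mathcal F$. So $\mathcal D_{\mathcal F}$ has type $(N,N)$, and Theorem 4(a) applies to the plant (9). ∎

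## 8 Conclusions

For a single loop with bounded disturbances and one fixed-size packet per period, quantization, limited bandwidth and bounded delays are compatible with complete symbolic design, up to margins. So are regular dropouts acknowledged in bounded time. Unacknowledged dropouts can make the design problem undecidable, even for stable linear plants and a single lost packet. Under at most $N$ successive dropouts, the smallest delay slack that an algorithm can guarantee is exactly $N$ periods, and emulation attains it.

The negative results keep the packet size fixed, require at least two state coordinates, and do not allow the encoder to signal by staying silent. We leave open the effect of a small slack in the packet size, the case of scalar plants, and event-triggered encoders.

## References

[1] A. Borri, G. Pola, M. D. Di Benedetto. Design of symbolic controllers for networked control systems. arXiv:1404.0237, 2014.

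[2] W. P. M. H. Heemels, N. van de Wouw. Stability and stabilization of networked control systems. In *Networked Control Systems*, LNCIS 406, Springer, 2010.

[3] M. Zamani, M. Mazo Jr., M. Khaled, A. Abate. Symbolic abstractions of networked control systems. arXiv:1401.6396, 2014.

[4] M. Khaled, M. Rungger, M. Zamani. SENSE: Abstraction-based synthesis of networked control systems. arXiv:1806.09849, 2018.

[5] J. Liu. Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties. arXiv:1803.01387, 2018.

[6] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, S. S. Sastry. Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95(1), 2007.

[7] J. Walrand, P. Varaiya. Optimal causal coding-decoding problems. *IEEE Transactions on Information Theory*, 29(6), 1983.

[8] H. Asnani, T. Weissman. On real time coding with limited lookahead. arXiv:1105.5755, 2011.

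[9] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. In *FOCS*, 1990.

[10] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. In *LICS*, 2005.

[11] P. Gastin, N. Sznajder, M. Zeitoun. Distributed synthesis for well-connected architectures. *Formal Methods in System Design*, 34(3), 2009.

[12] B. Bérard, B. Bollig, P. Bouyer, M. Függer, N. Sznajder. Synthesis in presence of dynamic links. arXiv:2002.07545, 2020.

[13] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.

[14] C. T. Li. The undecidability of network coding with some fixed-size messages and edges. arXiv preprint, 2021.

[15] J. Y. Halpern, Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 37(3), 1990.

[16] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7), 2013.

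[17] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2), 1984.

[18] A. Blumensath, E. Grädel. Automatic structures. In *LICS*, 2000.

[19] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

## Appendix

We use deterministic Turing machines with a one-sided tape and two halting states, *yes* and *no*, both distinct from the initial state. The machines move the head at every step and never write the blank symbol. It is classical that the machines halting on the blank tape in *yes* and those halting on it in *no* are inseparable [19].

**Proof of Lemma 1.** A *configuration* is a finite word of tape letters, exactly one of which is marked with a state. It has at most one successor, of the same length. It has none if the state is halting or the head would leave the word. Each step has the form
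$$s\alpha\beta s'\to s\alpha'\beta's'$$
for one of finitely many rules $\pi=(\alpha,\beta,\alpha',\beta')$.

Let $\Gamma$ consist of the marked letters, the unmarked letters and the rules. Replace each step by the path
$$s\alpha\beta s',\qquad s\pi\beta s',\qquad s\pi\beta's',\qquad s\alpha'\beta's' .$$
The edges of these paths form a regular language $E$, computable from the machine. Each inner vertex determines its step, so different paths share no inner vertex. Since successors are unique, two configurations are connected if and only if their computations meet.

(a) Let $V_0$ consist of the blank initial configurations of all lengths, and $V_1$ of all configurations in state *no*. If the machine halts in *no*, the graph is linked.

Suppose it halts in *yes* after visiting $k$ cells. Let $Z$ be the union of the components that meet $V_0$. No computation from $V_0$ reaches *no*, and configurations in $V_1$ have no successor. So $Z$ is a separator.

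A cell that is marked or non-blank never becomes an unmarked blank. Hence every configuration in $Z$ has only unmarked blanks beyond cell $k$, and every step within $Z$ takes place in the first $k$ cells. The words of $Z$ of length at least $k$ are therefore exactly its words of length $k$ followed by any number of blanks. Thus $Z$ is regular, and the claim follows from the inseparability of the two sets of machines.

(b) Take a machine that decides whether $p=p'$ on input $\vdash p\,\#\,p'\dashv$, without leaving the input cells. Let $\iota$ be the letter $\vdash$ marked with the initial state. Let $V_0$ and $V_1$ consist of the configurations in states *yes* and *no*, respectively. Distinct halting configurations are not connected, so the components that meet $V_0$ form a separator. The computation from $\iota\,p\,\#\,p'\dashv$ has at least one step and ends in $V_0$ if $p=p'$, and in $V_1$ otherwise. ∎
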